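# Calibration Amplifies Symmetry Mismatch in Equivariant Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant networks are often applied to data whose symmetry is only approximate, and a small mismatch is known to cost little accuracy. We ask what it costs when the model must also be calibrated. For invertible ground truths, we characterize all calibrated equivariant forecasts under any mixture of correct, incorrect, and extrinsic equivariance. There may be none. Otherwise there is a unique sharpest one, which gives the exact least amount of spurious aleatoric variance. For a continuous compact symmetry and a generic volume-preserving ground truth, however close to equivariant, the only calibrated equivariant forecast is constant. For generic perturbations of size $\varepsilon$, every informative equivariant forecast has calibration error of order at least $\varepsilon$, which a model reporting no uncertainty already achieves. This also holds for finite groups. For general regression and classification, we prove that the cost of calibration is either quadratic in the mismatch or bounded away from zero, and we give an explicit lower bound that is exact for Gaussian data.

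## 1 Introduction

Equivariant networks build a symmetry into the model class. In applications such as the emulation of physical dynamics, that symmetry is usually broken slightly, for example by an external field or a misaligned sensor. Wang et al. (2023) determined the resulting loss of accuracy, which vanishes with the mismatch.

Berman et al. (2026) began the corresponding theory for uncertainty. They bound calibration errors by working on the fibers of the predicted confidence or variance. They also introduce *aleatoric bleed*, in which error caused by a wrong symmetry is reported as noise in the data. Their lower bounds on calibration error concern invariant models. For equivariant models, whose fibers are moved by the group, they obtain an upper bound. Their lower bound on bleed is zero for every deterministic task, although their spiral experiment shows large bleed on such a task.

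This leaves a basic question. When the symmetry is wrong, *which equivariant models are calibrated, and how much can they still predict?* For invariant models there is no conflict, because the conditional law of the label given the orbit is both optimal and calibrated. When the group acts on the label, recalibration can break equivariance and symmetrization can break calibration. One might expect that a slightly wrong model can satisfy both by slightly widening its predictions. We show that this is generally false.

Our contributions are the following:

1. For *invertible ground truths*, we decide when a calibrated equivariant forecast exists, identify the sharpest one, and compute the least mean aleatoric bleed (Section 4).
2. For *generic mismatch*, we show that calibration forces a constant forecast, and we find the optimal order of calibration error for informative forecasts (Section 5).
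3. For *general regression and classification*, we determine when the cost of calibration is discontinuous at correct equivariance, and we strengthen the error bound of Wang et al. (2023) for calibrated models (Section 6).

## 2 Related Work

**Equivariant Learning.** The closest works are Wang et al. (2023) and Berman et al. (2026). Elesedy and Zaidi (2021) and Petrache and Trivedi (2023) also quantify the effect of symmetry on risk, without a calibration constraint. Bousias et al. (2026) study conformal coverage when the data have the model's symmetry. Zhapa-Camacho and Hoehndorf (2026) observe that confidence calibration error can stay small under an overly large group. Example 3 shows that it can vanish while full calibration is impossible for every nonconstant model.

**Calibration Error.** We use auto-calibration, called canonical calibration in classification; see Resin et al. (2026) for its relation to weaker notions. Our approximate version follows the smooth calibration error of Kakade and Foster (2008). Calibration is known to conflict with fairness constraints (Kleinberg et al., 2017). Frigg et al. (2014) argue from simulations that small structural errors can ruin probabilistic forecasts of iterated dynamics. Our results concern a single prediction step and an entire model class.

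**Sufficiency, Controllability, and Erasure.** We borrow ideas from three areas. The lower endpoint in Corollary 1 is a minimal sufficient $\sigma$-algebra (Bahadur, 1954). The genericity arguments adapt the generic controllability argument of Lobry (1972), and one uses the Lie derivative measure of equivariance error of Gruver et al. (2023). The projection in Theorem 5 is related to linear concept erasure (Zhao et al., 2022; Belrose et al., 2023), and its last part uses a perturbed uniform channel as in perfect privacy (Calmon et al., 2015).

## 3 Background

### 3.1 Equivariance

A group $G$ acts by Borel bijections on standard Borel spaces $\mathcal X$ and $\mathcal Y$. Maps act on measures by push-forward. The input $X$ has law $P$ and density $p$, and the ground truth is $f$. Following Wang et al. (2023), a pair $(x,g)$ with $p(x)>0$ is *extrinsic* if $p(gx)=0$. Otherwise it is *correct* or *incorrect* according to whether $f(gx)=gf(x)$.

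Suppose that $G$ is compact, preserves $P$, and acts orthogonally on $\mathcal Y=\mathbb R^n$. Then
$$\Pi u(x)=\int_G g^{-1}u(gx)\,dg$$
is the orthogonal projection of $L^2(P;\mathbb R^n)$ onto the equivariant functions. In this setting, Theorem 4.9 of Wang et al. (2023) says that every equivariant $h$ satisfies
$$\|h-f\|^2\ge\|f-\Pi f\|^2. \tag{1}$$

### 3.2 Calibration and Aleatoric Bleed

**Definition 1 (Calibration).** A *forecast* is a Borel map $h$ from $\mathcal X$ to the probability measures on $\mathcal Y$. It is *calibrated* if $\mathrm{Law}(Y\mid h(X))=h(X)$ almost surely.

For $\mathcal Y=\mathbb R^n$, the *mean aleatoric bleed* is
$$\mathrm{AB}(h)=\mathbb E\operatorname{tr}\mathrm{Cov}(h(X))-\mathbb E\operatorname{tr}\mathrm{Cov}(Y\mid X).$$
Berman et al. (2026) measure bleed by the mean squared error of the vector of predicted variances. By Jensen's inequality, their quantity is at least $\mathrm{AB}(h)^2/n$.

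## 4 Calibrated Equivariant Forecasts

In this section, we characterize calibrated equivariant forecasts of an invertible ground truth. Each failure of equivariance produces two inputs that the model must treat identically. These identifications accumulate, and together they determine what the model can predict.

### 4.1 Problem Setup

**Assumption 1.** $Y=f(X)$ for a Borel bijection $f$. The density $p$ is taken with respect to a $\sigma$-finite measure whose null sets are preserved by the two actions
$$a_g(x)=gx,\qquad b_g(x)=f^{-1}(gf(x)).$$

This covers finite datasets and diffeomorphisms with smooth actions. The group need not be compact and $P$ need not be invariant.

Let $S=\{p>0\}$ and $D_g=S\cap a_g^{-1}S$. Sets, functions, and $\sigma$-algebras on $S$ are taken modulo null sets, and real functions are extended by zero. We call $h$ *equivariant* if, for each $g$, $h(gx)=gh(x)$ for almost every $x\in D_g$. Pointwise equivariance implies this.

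The *label likelihood ratio* $J_g$ is defined by $P(b_gA)=\int_AJ_g\,dP$ for $A\subseteq S$. It is positive exactly where $b_gx\in S$.

For a $\sigma$-algebra $\mathcal F$ on $S$, let $\mu_x$ be the conditional law of $X$ given $\mathcal F$. We use three standard properties of disintegration:

- **(F1)** $\int\rho(x)\mu_x\,dP(x)=\mathbb E[\rho\mid\mathcal F]\,P$ for integrable $\rho$.
- **(F2)** Every bounded $\mathcal F$-measurable $\phi$ satisfies $\phi(x)=\int\phi\,d\mu_x$. Hence $x\mapsto\mu_x$ generates $\mathcal F$.
- **(F3)** For almost every $x$, we have $\mu_{x'}=\mu_x$ for $\mu_x$-almost every $x'$.

By (F2), calibrated forecasts correspond bijectively to $\sigma$-algebras through $h_{\mathcal F}(x)=f\mu_x$. Let $\hat D_g=\{P(D_g\mid\mathcal F)>0\}$, the smallest set in $\mathcal F$ containing $D_g$.

**Lemma 1.** *The forecast $h_{\mathcal F}$ is equivariant if and only if, for every $g$:*

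*(i) $J_g$ is positive and $\mathcal F$-measurable on $\hat D_g$;*

*(ii) for every bounded $\mathcal F$-measurable $\phi$, the function $\phi\circ b_g$ is $\mathcal F$-measurable on $\hat D_g$ and equals $\phi\circ a_g$ on $D_g$.*

*Proof.* Equivariance means that $\mu_{a_gx}=b_g\mu_x$ on $D_g$. Assume this. Let $\rho$ be the $P$-density of $a_g(1_{D_g}P)$, and put $\alpha=P(D_g\mid\mathcal F)$ and $\beta=\mathbb E[\rho\mid\mathcal F]$. Integrating over $D_g$ and using (F1) gives $b_g(\alpha P)=\beta P$. Evaluating both sides on sets $b_gA$ gives
$$\alpha=(\beta\circ b_g)\,J_g. \tag{2}$$
In particular, $J_g>0$ on $\hat D_g$.

Apply (F3) at $a_gx$ and at $x$. For almost every $x\in D_g$ and $\mu_x$-almost every $x'$,
$$\mu_{b_gx'}=\mu_{a_gx}=b_g\mu_x=b_g\mu_{x'}.$$
By (F1), $\mu_{b_gx'}=b_g\mu_{x'}$ holds almost everywhere on $\hat D_g$. Now (F2) gives (ii). Equation (2) then gives the measurability in (i).

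Conversely, assume (i) and (ii). Take $\phi$ to be the indicator of $\hat D_{g^{-1}}$. Then $\phi\circ b_g=1$ on $D_g$, and hence on $\hat D_g$. Exchanging $g$ and $g^{-1}$ shows that $b_g\hat D_g=\hat D_{g^{-1}}$. For bounded Borel $u$ and bounded $\mathcal F$-measurable $\chi$,
$$\int_{\hat D_g}\chi\,(u\circ b_g)\,dP=\int_{\hat D_{g^{-1}}}(\chi\circ b_{g^{-1}})\,J_{g^{-1}}\,u\,dP.$$
The weight multiplying $u$ on the right is $\mathcal F$-measurable, so both sides are unchanged when $u$ is replaced by $\bar u=\mathbb E[u\mid\mathcal F]$. By (ii), $\mathbb E[u\circ b_g\mid\mathcal F]=\bar u\circ b_g=\bar u\circ a_g$ on $D_g$. Letting $u$ range over a countable determining family gives $b_g\mu_x=\mu_{a_gx}$. ∎

### 4.2 Existence and the Sharpest Forecast

**Definition 2 (Defect Maps).** For a Borel injection $\theta$ from a Borel subset of $S$ into $S$, its *twist* $\theta^g$ is $b_g\theta a_g^{-1}$, restricted to the points of $S$ where it is defined and takes a value in $S$. The *defect maps* form the smallest family $\Theta$ that contains $\mathrm{id}_S$ and is closed under inverses, compositions, and twists. Let $\mathcal I$ be the $\sigma$-algebra of sets $A$ such that, for every $\theta\in\Theta$, $1_A\circ\theta=1_A$ almost everywhere on $\operatorname{dom}\theta$.

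Defect maps are restrictions of words in the $a_g$ and $b_g$, so they preserve null sets.

**Theorem 1.** *Under Assumption 1, a calibrated equivariant forecast exists if and only if*
$$J_g\circ\theta=J_g>0\quad\text{a.e. on }D_g\cap\operatorname{dom}\theta,\qquad\text{for all }g\in G,\ \theta\in\Theta. \tag{3}$$
*In that case $h_{\mathcal I}$ is such a forecast, and every other one is $h_{\mathcal F}$ for some $\mathcal F\subseteq\mathcal I$.*

*Proof.* Suppose that $h_{\mathcal F}$ is equivariant. The property $\mu_{\theta x}=\mu_x$ holds for the identity and is preserved by inverses and compositions. Suppose it holds for $\theta$, and let $x\in D_g\cap\operatorname{dom}\theta$. By (F2), $\theta x\in\hat D_g$. The proof of Lemma 1 therefore gives
$$\mu_{b_g\theta x}=b_g\mu_{\theta x}=b_g\mu_x=\mu_{a_gx}$$
almost everywhere. Thus the property is also preserved by twists, and $\mathcal F\subseteq\mathcal I$. Condition (3) now follows from Lemma 1(i).

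Conversely, assume (3) and take $\mathcal F=\mathcal I$. Choose countably many $\theta_i\in\Theta$ for which $\bigcup_i\theta_i(D_g)$ has maximal measure. This union belongs to $\mathcal I$, contains $D_g$, and lies in every set of $\mathcal I$ containing $D_g$. It therefore equals $\hat D_g$.

Suppose that a function $\psi$ satisfies $\psi\circ\theta=\psi$ on $D_g\cap\operatorname{dom}\theta$ for all $\theta$. Almost every $x'\in\hat D_g$ is $\theta_ix$ with $x\in D_g$, and then $\psi(\theta x')=\psi(x)=\psi(x')$. So $\psi$ is $\mathcal I$-measurable on $\hat D_g$. Taking $\psi=J_g$ gives (i).

Next let $\phi$ be bounded and $\mathcal I$-measurable, and let $x\in D_g\cap\operatorname{dom}\theta$. By (3), $b_g\theta x\in S$, so
$$\phi(b_g\theta x)=\phi(\theta^g(a_gx))=\phi(a_gx).$$
This includes $\theta=\mathrm{id}_S$. Taking $\psi=\phi\circ b_g$ gives (ii), and Lemma 1 applies. ∎

If every pair is correct or extrinsic, all defect maps are restrictions of the identity and $h_{\mathcal I}(x)=\delta_{f(x)}$. If no pair is extrinsic, the full set of solutions has a simple form.

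**Corollary 1.** *Suppose that $p>0$. Then $\Theta$ is the group generated by the commutators*
$$\gamma_g=f^{-1}gfg^{-1}.$$
*The calibrated equivariant forecasts are exactly the $h_{\mathcal F}$ with $g\mathcal F=\mathcal F$ for all $g$ and*
$$\sigma(J_g:g\in G)\subseteq\mathcal F\subseteq\mathcal I.$$

*Proof.* We have $\mathrm{id}^g=\gamma_g$, $\theta^g=\gamma_g\,a_g\theta a_g^{-1}$, and
$$a_k\gamma_ga_k^{-1}=\gamma_k^{-1}\gamma_{kg}. \tag{4}$$
So the generated group is closed under twists and equals $\Theta$. The rest is Lemma 1 with $D_g=\mathcal X$. ∎

The forecast must retain all the asymmetry of the label distribution, and it must discard everything that the commutators move. A solution exists exactly when these requirements are compatible.

### 4.3 The Least Aleatoric Bleed

**Corollary 2.** *Let $f\in L^2(P;\mathbb R^n)$ be as in Assumption 1, with $G$ acting orthogonally on $\mathbb R^n$. Let $Y=f(X)+\sigma Z$, where $\sigma\ge0$ and $Z$ is an independent standard Gaussian. A calibrated equivariant forecast of $Y$ exists if and only if (3) holds. The least bleed of such a forecast is*
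$$\min_h\mathrm{AB}(h)=\big\|f-\mathbb E[f\mid\mathcal I]\big\|^2.$$

*Proof.* The calibrated forecasts of $Y$ are the convolutions $h_{\mathcal F}*\mathcal N(0,\sigma^2I)$. Gaussian convolution is injective and commutes with $G$, so such a forecast is equivariant exactly when $h_{\mathcal F}$ is. Its bleed is $\|f-\mathbb E[f\mid\mathcal F]\|^2$. Apply Theorem 1. ∎

**Example 1 (Spirals).** Let $G=O(2)$ act on the plane, let $p>0$ have a finite second moment, and let $f=R_t$ be rotation by an angle $t\notin\pi\mathbb Z$. The case $t=\pi/2$ is a planar version of the spiral task of Berman et al. (2026). Here $\gamma_g$ is the identity for rotations and $R_{-2t}$ for reflections, and $J_g=(p\circ b_g)/p$.

For rotations $g$, condition (3) says that $(p\circ R_{2t})/p$ is radial. Integrating over circles shows that this ratio is $1$. Conversely, $p\circ R_{2t}=p$ implies (3), since $b_gR_{2t}=R_{\pm2t}b_g$. So a calibrated equivariant forecast exists exactly when $p$ is $R_{2t}$-invariant.

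In that case $\mathbb E[X\mid\mathcal I]=R_{2t}\mathbb E[X\mid\mathcal I]$, which forces $\mathbb E[X\mid\mathcal I]=0$. Every calibrated equivariant forecast therefore has mean zero and bleed $\mathbb E|X|^2$, however small $t$ is. For radial $p$, bound (1) gives only $\sin^2t\;\mathbb E|X|^2$.

## 5 Generic Symmetry Mismatch

We now show that the collapse in Example 1 is typical, and that it persists under approximate calibration.

### 5.1 Problem Setup

Let $\mathcal X=\mathcal Y=M$ be a closed connected Riemannian manifold of dimension $n\ge2$, with normalized volume $P$. Let $G$ be a compact Lie group, possibly finite, acting smoothly by isometries. Let $\mathcal D$ be the space of volume-preserving diffeomorphisms. For $f\in\mathcal D$ we have $J_g=1$, so the constant forecast $P$ is calibrated and equivariant.

We give $\mathcal D$ and the divergence-free vector fields their $C^\infty$ topologies. Both are Baire spaces. A property is *generic* if it holds on a countable intersection of open dense sets.

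Any divergence-free germ $u$ extends to a divergence-free field with arbitrarily small support. To see this, write the closed form $\iota_u\mathrm{vol}$ locally as $d\omega$ and multiply $\omega$ by a cutoff. We also use a standard dimension count.

**Lemma 2.** *Let $\zeta_1(x,s),\dots,\zeta_{2n}(x,s)\in T_xM$ be smooth on an open set $\Omega\subseteq M\times\mathbb R^q$. Suppose that the $s$-derivative of this tuple is onto $(T_xM)^{2n}$ throughout $\Omega$. Then for almost every $s$, the vectors span $T_xM$ whenever $(x,s)\in\Omega$.*

*Proof.* Tuples of rank $r<n$ form a submanifold of codimension $(n-r)(2n-r)\ge n+1$. The pairs where spanning fails therefore lie in countably many manifolds of dimension at most $q-1$. Their projections to $\mathbb R^q$ are null. ∎

### 5.2 Exact Calibration

**Theorem 2.** *Suppose that the identity component $G^0$ acts nontrivially. For generic $f\in\mathcal D$, the only calibrated equivariant forecast is the constant $P$.*

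*Proof.* The fixed set $\Sigma$ of $G^0$ is a finite union of closed submanifolds. Each has codimension at least two, since the connected group $G^0$ acts orthogonally on its normal spaces without nonzero fixed vectors. Hence $\Omega_f=M\setminus(\Sigma\cup f^{-1}\Sigma)$ is open, connected, and of full measure.

For $\xi$ in the Lie algebra of $G$, let $v_\xi$ be its vector field, and put $w^f_\xi=f^*v_\xi-v_\xi$. Call $x$ *regular* for $f$ if the vectors $(g^*w^f_\xi)(x)$ span $T_xM$ as $g$ and $\xi$ vary.

Suppose that every point of $\Omega_f$ is regular, and let $\phi$ be bounded and $\mathcal I$-measurable. Differentiating $\phi\circ a_{\exp t\xi}=\phi\circ b_{\exp t\xi}$ gives $w_\xi^f\phi=0$ in the sense of distributions. By (4), $\phi\circ g^{-1}$ is also $\mathcal I$-measurable, so $(g^*w^f_\xi)\phi=0$ for all $g$. Thus $d\phi=0$ on $\Omega_f$ and $\phi$ is constant. Theorem 1 then gives the conclusion.

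It remains to show that this regularity is generic. Let $\mathcal U_m$ consist of those $f$ for which $x$ is regular whenever both $x$ and $f(x)$ are at distance at least $1/m$ from $\Sigma$. Regularity is open in $(f,x)$, so $\mathcal U_m$ is open by compactness. To prove density, fix $f$ and set
$$K=\{x:\operatorname{dist}(x,\Sigma)\ge1/m,\ \operatorname{dist}(f(x),\Sigma)\ge1/(2m)\}.$$

For $x\in K$, choose $\xi$ with $v_\xi(x)\ne0$ and $v_\xi(f(x))\ne0$. This excludes only two proper subspaces. For distinct small $t_1,\dots,t_{2n}$, put $g_j=\exp(t_j\xi)$. The points $x_j=g_jx$ are distinct, and $(f^*v_\xi)(x_j)\neq0$.

Precomposing $f$ with the flow of a field $u$ changes $w^f_\xi$ at rate $[u,f^*v_\xi]$. At a zero of $u$ this equals $-Du\cdot f^*v_\xi$. A divergence-free field vanishing at $x_j$ can have any traceless derivative there, and traceless matrices send a nonzero vector to any vector. So there are finitely many divergence-free fields, each supported near one $x_j$, whose first-order effects on the tuple $((g_j^*w^f_\xi)(x))_j$ span $(T_xM)^{2n}$. The same choices work on a compact neighborhood of $x$.

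Cover $K$ by the interiors of finitely many such neighborhoods, and list all the chosen fields as $u_1,\dots,u_q$. Let $f_s$ be $f$ precomposed with their flows for times $s_1,\dots,s_q$. For small $s$, Lemma 2 applies on each neighborhood. So for almost every small $s$, all of $K$ is regular for $f_s$, and $f_s\in\mathcal U_m$. The required generic set is $\bigcap_m\mathcal U_m$. ∎

In particular, every equivariant $f_0\in\mathcal D$ is a $C^\infty$ limit of ground truths about which no calibrated equivariant model can predict anything.

### 5.3 Calibration Error Lower Bound

Write $H=h(X)$. The *smooth calibration error* is
$$\mathrm{sCE}(h)=\sup_{\chi,\psi}\Big|\mathbb E\Big[\chi(H)\Big(\psi(Y)-\int\psi\,dH\Big)\Big]\Big|,$$
where $\chi$ and $\psi$ are $1$-Lipschitz and bounded by $1$, and measures carry the Wasserstein-1 distance. It is at most twice the expected total variation distance between $H$ and $\mathrm{Law}(Y\mid H)$, so lower bounds on it also apply to that error.

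Let $M_3$ be the open set of points whose orbits have at least three elements. It is nonempty and connected when $G^0$ acts nontrivially. The same is true for the rotation groups $C_m$ and $D_m$ of the sphere with $m\ge3$.

**Theorem 3.** *Suppose that $M_3$ is nonempty and connected, and let $f_0\in\mathcal D$ be equivariant. For a generic divergence-free field $u$ with flow $\Phi_\varepsilon$, the ground truths $f_\varepsilon=f_0\circ\Phi_\varepsilon$ have the following property. For every mean-zero $\phi\in C_c^\infty(M_3)$ and every $N$, there is a constant $C$ such that*
$$\mathbb E\Big(\int\phi\,dh(X)\Big)^2\le C\Big(\frac{\mathrm{sCE}(h)}{\varepsilon}+\varepsilon^N\Big) \tag{5}$$
*for all $0<\varepsilon\le1$ and all equivariant forecasts $h$ of $Y=f_\varepsilon(X)$.*

*Proof.* The commutator $\gamma^\varepsilon_g=\Phi_{-\varepsilon}\,g\,\Phi_\varepsilon\,g^{-1}$ has velocity $z_g=g_*u-u$ at $\varepsilon=0$.

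*Step 1: generically, the $z_g$ and their iterated brackets span every tangent space of $M_3$.* Near a given point of $M_3$, choose $g_1,g_2$ and a ball $B$ with $B$, $g_1^{-1}B$, and $g_2^{-1}B$ disjoint. Use coordinates on $B$ in which $P$ is Lebesgue measure, and write $z_i=z_{g_i}$. By changing $u$ inside $g_1^{-1}B$ and $g_2^{-1}B$, we can add independent divergence-free polynomial fields of degree at most $2n$ to $z_1$ and $z_2$ on a smaller ball $B'$. Let $s$ parametrize these changes linearly. They realize all divergence-free $2n$-jets at every point of $B'$.

The condition $z_1(x)=z_2(x)=0$ has codimension $2n>n$, so for almost every $s$ it holds nowhere in $B'$. Where $z_1(x)\ne0$, choose volume-preserving coordinates centered at $x$ with $z_1=\partial_1$. Then $\operatorname{ad}_{z_1}^jz_2=\partial_1^jz_2$. For any smooth curve $c$ in $\mathbb R^n$, the field $c(x_1)-x_2c_1'(x_1)e_2$ is divergence-free and equals $c$ on the first axis. Hence the tuple $(\operatorname{ad}_{z_1}^jz_2(x))_{0\le j<2n}$ has surjective $s$-derivative. The same holds with $z_1$ and $z_2$ exchanged.

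By Lemma 2, the brackets span throughout $B'$ for almost every $s$. Spanning on a closed ball inside $B'$ is thus an open and dense condition on $u$. Countably many such balls cover $M_3$. We fix a $u$ satisfying all these conditions.

*Step 2: every mean-zero $r\in C_c^\infty(M_3)$ is a finite sum $\sum_i z_{g_i}\psi_i$ with $\psi_i\in C_c^\infty(M_3)$.* Since $M_3$ is connected, $r=\operatorname{div}V$ for a smooth field $V$ compactly supported in $M_3$. By Step 1 and a partition of unity, $V$ is a finite sum of terms $\psi\zeta$, where $\psi\in C_c^\infty(M_3)$ and $\zeta$ is some $z_g$ or an iterated bracket. As $\zeta$ is divergence-free, $\operatorname{div}(\psi\zeta)=\zeta\psi$. Expanding each bracket into products of the derivations $z_g$ proves the claim.

*Step 3: there are finitely many $g_i\in G$, integers $k_i\geq 0$, and smooth functions $\psi_i$ with*
$$\varepsilon\,\phi\circ f_\varepsilon=\sum_i\varepsilon^{k_i}\big(\psi_i\circ\gamma^\varepsilon_{g_i}-\psi_i\big)+O(\varepsilon^{N+1}) \tag{6}$$
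*uniformly on $M$.* Start with the empty sum. At each stage, the difference between the left side and the sum is smooth in $(\varepsilon,x)$ and has mean zero. For small $\varepsilon$ it is supported in a fixed compact subset of $M_3$, since $f_0$ preserves $M_3$. If it equals $\varepsilon^kr+O(\varepsilon^{k+1})$ with $k\ge1$, then Step 2 applies to $r$. Appending the resulting terms with $k_i=k-1$ cancels $\varepsilon^kr$. Repeating for $k=1,\dots,N$ gives (6).

*Step 4: testing calibration.* Put $\chi(H)=\int\phi\,dH$ and $\delta=\mathrm{sCE}(h)$. Fix a smooth $\psi$ and let $\tilde\psi=\psi\circ f_\varepsilon^{-1}$, which is Lipschitz uniformly in $\varepsilon$. Substituting $gX$ for $X$ gives
$$\mathbb E[\chi(H)\psi(\gamma_g^\varepsilon X)]=\mathbb E[\chi(gH)\tilde\psi(gY)].$$
Since $g$ is an isometry, this is within $C\delta$ of
$$\mathbb E\Big[\chi(gH)\int\tilde\psi\,d(gH)\Big]=\mathbb E\Big[\chi(H)\int\tilde\psi\,dH\Big],$$
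where the equality holds because $gH$ and $H$ have the same law. The last expression is within $C\delta$ of $\mathbb E[\chi(H)\psi(X)]$.

Multiplying (6) by $\chi(H)$ and taking expectations now gives $\varepsilon\,|\mathbb E[\chi(H)\phi(Y)]|\le C(\delta+\varepsilon^{N+1})$. Finally, $\mathbb E[\chi(H)^2]$ is within $C\delta$ of $\mathbb E[\chi(H)\phi(Y)]$. This proves (5). ∎

If the left side of (5) stays bounded away from zero, then $\mathrm{sCE}(h)\ge c\varepsilon$ for small $\varepsilon$. This order is optimal, since the point forecast $\delta_{f_0(x)}$ has $\mathrm{sCE}=O(\varepsilon)$. An informative equivariant model therefore cannot improve on this order by reporting uncertainty.

**Example 2 (Orbits of Size Two).** Let $G=\{\pm I\}$ act on $S^2$, and split $u=\bar u+u'$ into parts preserved and negated by $-I$. If $u'\neq0$, it has a nonzero mean-zero stream function $E$, which $-I$ preserves up to sign. Let $\bar\Phi_\varepsilon$ and $\Phi'_\varepsilon$ be the two flows. The forecast $f_0\bar\Phi_\varepsilon\,\mathrm{Law}(X\mid E)$ is equivariant. It is calibrated for $f_0\bar\Phi_\varepsilon\Phi'_\varepsilon$, because $\Phi'_\varepsilon$ preserves $P$ and $E$. That map is within $O(\varepsilon^2)$ of $f_\varepsilon$, so $\mathrm{sCE}=O(\varepsilon^2)$. For $\phi=E\circ f_0^{-1}$, the left side of (5) tends to $\int E^2dP>0$. Thus three cannot be replaced by two in Theorem 3.

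## 6 Equivariant Regression and Classification Calibration

We now drop invertibility and smoothness, allow noisy labels, and require only that the predicted mean be calibrated. Small mismatch can still have a large cost.

### 6.1 Problem Setup

Let $G$ be compact, preserve $P$, and act orthogonally on $\mathbb R^n$. Let $Y$ be square integrable and $f(x)=\mathbb E[Y\mid X=x]$. For $h\in L^2(P;\mathbb R^n)$, put
$$\mathrm{CE}(h)=\|\mathbb E[f\mid h]-h\|,$$
and call $h$ *mean-calibrated* if $\mathrm{CE}(h)=0$. Every conditional expectation of $f$ is mean-calibrated, including the mean of any calibrated forecast. For one-hot labels, mean calibration coincides with Definition 1.

### 6.2 Error Lower Bounds

**Theorem 4.** *Let $f_\varepsilon=f_0+\varepsilon u$ with $f_0,u\in L^2$ and $f_0$ equivariant. Let $e(\varepsilon)$ be the infimum of $\|h-f_\varepsilon\|^2$ over equivariant $h$ that are mean-calibrated for $f_\varepsilon$, with $\inf\emptyset=\infty$. If $\mathbb E[u-\Pi u\mid f_0]=0$, then $e(\varepsilon)\le\varepsilon^2\|u\|^2$. Otherwise $\liminf_{\varepsilon\downarrow0}e(\varepsilon)>0$.*

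*Proof.* If $h$ is equivariant, then $G$ preserves both $\sigma(h)$ and $P$. So $\mathbb E[\,\cdot\mid h]$ commutes with $\Pi$. In the first case, $\mathbb E[f_\varepsilon\mid f_0]$ is therefore equivariant. It is mean-calibrated and lies within $\varepsilon\|u\|$ of $f_\varepsilon$.

If the lower limit is zero, there are $\varepsilon_k\downarrow0$ and equivariant $h_k=\mathbb E[f_{\varepsilon_k}\mid h_k]$ converging to $f_0$ in $L^2$. Applying $I-\Pi$ and dividing by $\varepsilon_k$ gives $\mathbb E[(u-\Pi u)\chi(h_k)]=0$ for every bounded Lipschitz $\chi$. Passing to the limit gives $\mathbb E[u-\Pi u\mid f_0]=0$. ∎

The size of the mismatch cancels from the calibration constraint, which explains the discontinuity. We next bound the cost explicitly. An equivariant function has a $G$-fixed mean, so calibration requires $\mathbb EY$ to be $G$-fixed. We assume this and center $Y$.

For a matrix $A$, write $\bar A=\int_Gg^{-1}Ag\,dg$. Define the finite-dimensional space
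$$\mathcal W=\{\Pi(Bf):\bar B=0\},$$
and let $h^\star$ be the component of $\Pi f$ orthogonal to $\mathcal W$. Then $h^\star=\Pi(A^\star f)$ for a matrix $A^\star$ whose average is $I$.

**Theorem 5.** *Every equivariant $h$ satisfies $\|h\|\le\|h^\star\|+\|A^\star\|_{\mathrm{op}}\,\mathrm{CE}(h)$. If $h$ is also mean-calibrated, then*
$$\|h-f\|^2\ge\|f-\Pi f\|^2+\|\Pi f-h^\star\|^2. \tag{7}$$

*(a) If $(X,Y)$ is centered Gaussian and $G$ acts linearly on $\mathcal X$, then $h^\star$ is mean-calibrated and attains (7).*

*(b) If $G$ is finite and acts freely, and $P$ has no atoms, then a nonzero mean-calibrated equivariant function exists if and only if $h^\star\ne0$.*

*Proof.* For equivariant $h$ we have $\Pi(Ah)=\bar Ah$. Therefore
$$\|h\|^2-\langle h^\star,h\rangle=\langle A^\star(h-f),h\rangle=\langle A^\star(h-\mathbb E[f\mid h]),h\rangle.$$
Cauchy–Schwarz gives the first claim. If $h$ is mean-calibrated, then $\|h-f\|^2=\|f\|^2-\|h\|^2\ge\|f\|^2-\|h^\star\|^2$. This is (7) by Pythagoras.

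(a) If $\bar B=0$, then $\langle B(f-h^\star),h^\star\rangle=\langle\Pi(Bf),h^\star\rangle=0$. If $B$ commutes with $G$, then $B\mathcal W\subseteq\mathcal W$, so $\langle B(f-h^\star),h^\star\rangle=\langle B(\Pi f-h^\star),h^\star\rangle=0$. Every matrix is a sum of these two types, so $Y-h^\star$ and $h^\star$ are uncorrelated. Since $h^\star$ is linear in $X$, they are centered and jointly Gaussian, hence independent. Thus $\mathbb E[Y\mid h^\star]=h^\star$.

(b) Necessity follows from the first claim. Suppose that $h^\star\ne0$. The mean-zero equivariant functions orthogonal to $\mathcal W$ form a closed subspace of finite codimension among the equivariant functions, so bounded functions are dense in it. It contains $h^\star$. Hence it contains some $\psi$ with $|\psi|\le1$ and $\langle\psi,f\rangle\neq0$. The matrix $L=\mathbb E[f\psi^\top]$ has nonzero trace, and $\operatorname{tr}(BL)=0$ whenever $\bar B=0$. Since $A\mapsto\bar A$ is an orthogonal projection, $L$ commutes with $G$.

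Let $\mathcal V=\{\pm ge_i:g\in G,\ i\le n\}$, and define probabilities $\pi(x,v)=(1+v\cdot\psi(x))/|\mathcal V|$ on $\mathcal V$. They satisfy $\pi(gx,gv)=\pi(x,v)$. Let $F$ be a Borel fundamental domain. By Dvoretzky et al. (1951), for any finite family of integrable functions $r$ on the atomless space $F$, there is a map $U:F\to\mathcal V$ with
$$\int_F1_{\{U=v\}}\,r\,dP=\int_F\pi(\cdot,v)\,r\,dP\quad\text{for all }v\text{ and }r.$$
Apply this to the constant $1$ and the coordinates of all $f\circ g$, and extend $U$ equivariantly. Summing over the translates of $F$ gives $P(U=v)=1/|\mathcal V|$ and $\mathbb E[f1_{\{U=v\}}]=Lv/|\mathcal V|$. So $\mathbb E[f\mid U]=LU$ is nonzero, equivariant, and mean-calibrated. ∎

The second term in (7) is the improvement over (1). For $f_\varepsilon=f_0+\varepsilon u$, the space $\mathcal W=\{\Pi(Bu):\bar B=0\}$ is the same for every $\varepsilon\ne0$. The improvement therefore tends to the squared norm of the projection of $f_0$ onto $\mathcal W$, while (1) tends to zero.

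### 6.3 Classification Example

**Example 3 (Nonuniform Label Noise).** Let $G$ act $2$-transitively on $k\ge3$ classes, and let the clean label $c(X)$ be equivariant. The observed label has law $Te_{c(X)}$ for a doubly stochastic matrix $T$. Center labels and predictions by subtracting $\mathbf 1/k$, and put $z=e_{c(X)}-\mathbf 1/k$. On $V=\mathbf 1^\perp$, write $T=\tau I+T_0$ with $\operatorname{tr}T_0=0$, and let $\eta^2=\|T_0\|_F^2/(k-1)$. Thus $\eta=0$ exactly for uniform noise.

For equivariant $h$, the function $m=\mathbb E[z\mid h]$ is equivariant. So $\mathbb E[mm^\top]$ and $\mathbb E[mh^\top]$ commute with $G$, and they are scalar on $V$ by $2$-transitivity. The Brier skill $\mathrm{Sk}(h)=\mathbb E|Y|^2-\mathbb E|Y-h|^2$ and the calibration error are then
$$\mathrm{Sk}(h)=\tau^2\|m\|^2-\|\tau m-h\|^2,\qquad\mathrm{CE}(h)^2=\eta^2\|m\|^2+\|\tau m-h\|^2.$$
Consequently,
$$\eta^2\,\mathrm{Sk}(h)\le\tau^2\,\mathrm{CE}(h)^2.$$
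Suppose that $\tau,\eta>0$. Equality holds for the most accurate equivariant model $\tau z$, and for $\tau z1_A$ whenever $A$ is an invariant set. Halving the squared calibration error of $\tau z$ costs at least half of its skill, however weak the noise is. The only calibrated equivariant classifier is the uniform one.

The model $\tau z$ has confidence and accuracy both equal to $\tau+(1-\tau)/k$. Its confidence-based expected calibration error, the classification metric of Berman et al. (2026), is therefore zero.

## 7 Limitations

Our results concern population quantities and measurable models. The lower bounds apply to every equivariant architecture, but the forecasts that attain them need not be continuous. Sections 4 and 5 assume an invertible ground truth, which is natural for dynamics and usually false for classification. Sections 5 and 6 assume an invariant input distribution. Genericity is meant in the Baire sense, and the constant in Theorem 3 is not explicit. A user who can tolerate calibration error of the same order as the mismatch need not lose accuracy.

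## 8 Future Work

It remains open which smooth ground truths of lower output dimension admit a nonconstant calibrated equivariant forecast. We also do not know whether the exact collapse in Theorem 2 holds for finite groups under the hypothesis of Theorem 3. On the practical side, $h^\star$ solves a finite least-squares problem, so (7) may be useful for choosing a symmetry group before training.

## 9 Discussion and Conclusions

The error of the best equivariant model depends on the size of the symmetry mismatch. For invertible ground truths, the error of the best calibrated equivariant model depends on the transformations that the mismatch generates, and small commutators can connect the whole input space. Large aleatoric bleed can therefore occur without any failure of optimization or of the loss function. When full calibration matters and the symmetry is approximate, an informative model may have to break equivariance.
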